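# ON THE SEQUENTIAL EPI-COMPACTNESS OF EQUI-LOWER SEMICONTINUOUS FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bagh proved that an equi-lsc. family on a Hausdorff space has a filtered subfamily that converges epigraphically and pointwise. We ask on which spaces every equi-lsc. sequence has such a *subsequence*. Under the Proper Forcing Axiom, and also under CH together with the P-ideal dichotomy for $\omega_1$, these are exactly the spaces with no discrete subspace of cardinality $\mathfrak s$, the splitting number. Under $\diamondsuit$ this characterization fails, so it is independent of ZFC. In ZFC the condition is necessary, and subsequences exist on all hereditarily separable and all hereditarily Lindelöf spaces. Also in ZFC, every weakly equi-lsc. sequence on a reflexive Banach space has a Mosco convergent subsequence if and only if the density of the space is less than $\mathfrak s$.

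## Introduction

On a second countable space every sequence of functions has an epi-convergent subsequence (cf. [2]). Dolecki, Salinetti and Wets [8] showed that epi-convergence and pointwise convergence agree for equi-lower semicontinuous families, and deduced a compactness theorem on locally compact spaces. Bagh [3, Theorems 2.5 and 3.4] extended that theorem to all Hausdorff spaces, and to Mosco convergence on reflexive Banach spaces. His theorems produce subnets, even when one starts from a sequence. For subsequences he assumes a Banach space with separable dual.

In the first part of this paper we replace subnets by subsequences. The main result, Theorem 2.7, assumes either the Proper Forcing Axiom, or CH and the P-ideal dichotomy for $\omega_1$. It says that every equi-lsc. sequence on a topological space has an epi-convergent subsequence if and only if the space has no discrete subspace of cardinality $\mathfrak s$. No separation, countability or compactness is required. Some additional axiom is unavoidable, since Section 3 gives a counterexample under $\diamondsuit$. Without additional axioms, we prove that the condition is necessary, and we obtain subsequences on several large classes, including the hereditarily separable spaces. In the last part we treat Mosco convergence and integral functionals.

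The closest earlier results concern sequences of sets or of monotone functions. Sierpiński [16] showed under CH that the selection theorem for sets characterizes separability among metric spaces. Fuchino and Plewik [10] identified $\mathfrak s$ as the cardinal governing Helly's theorem on linear orders. The Lindelöf case of Theorem 2.3 is close to classical work of Lubben [14], and the network case is the usual diagonal argument. The main new points are the sufficiency in Theorem 2.7 and the counterexample.

Their proofs adapt known methods. Nyikos [15] (see also [7]) showed that splitting families which are chains modulo finite sets exist under CH and do not exist under PFA. Here there is no chain to work with, and Lemma 2.5 supplies a substitute. We then use the method of collapsing and specializing (cf. [4]), and the method by which Abraham and Todorčević [1] treat Suslin trees and gaps. The counterexample combines Nyikos's construction with Jensen's sealing of antichains. It is related to the spaces of van Douwen and Kunen [9] and to the Suslin towers of [6].

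## 1. Preliminaries

Let $(X,\tau)$ be any topological space, and let $f_n:X\to[-\infty,+\infty]$ for $n\in\mathbb N$. With $G$ ranging over the open neighborhoods of $x$, put

$$\operatorname{li}_\tau f_n(x)=\sup_G\liminf_n\inf_G f_n,\qquad \operatorname{ls}_\tau f_n(x)=\sup_G\limsup_n\inf_G f_n .$$

Both functions are lsc. The sequence *epi-converges* if they coincide. It is *$\tau$-equi-lsc.* if each $f_n$ is lsc. and if, for every $x$ and every sufficiently small $\varepsilon>0$, there is a neighborhood $G$ of $x$ such that

$$\inf_G f_n\ge\min[f_n(x)-\varepsilon,\varepsilon^{-1}]\quad\text{for all large }n.$$

For real $r$ write
$$S^r_x=\{n: f_n(x)>r\}.$$
These sets decrease as $r$ increases. If the sequence is equi-lsc. and $r<r'$, then each $x$ has an open neighborhood $G$ such that

$$S^{r'}_x\subset S^r_y\quad\text{for all }y\in G. \tag{1.1}$$

Indeed, choose $\varepsilon$ with $r'-\varepsilon>r$ and $\varepsilon^{-1}>r$, and use lower semicontinuity for the finitely many exceptional $n$. It follows that points $x_i$ satisfying

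$$S^{r'}_{x_i}\not\subset S^r_{x_j}\quad\text{for all }i\ne j \tag{1.2}$$

are distinct and form a discrete subspace.

**Theorem 1.1.** (cf. [8]) *For an equi-lsc. sequence, $\operatorname{li}_\tau f_n=\liminf f_n$ and $\operatorname{ls}_\tau f_n=\limsup f_n$. In particular, epi-convergence and pointwise convergence are equivalent and have the same limit.*

**Proof.** The inequalities $\le$ hold because $x\in G$. For the converse, let $r<r'$ and take $G$ from (1.1). Then $\inf_Gf_n\ge r$ whenever $f_n(x)>r'$. $\square$

We say that $X$ has the *selection property* if every equi-lsc. sequence on $X$ has a subsequence that epi-converges and converges pointwise to an lsc. function. By Theorem 1.1 it suffices to check pointwise convergence.

For subsets of $\mathbb N$, write $A\subset^*B$ if $A\setminus B$ is finite. A set $A$ *splits* $M$ if $M\cap A$ and $M\setminus A$ are infinite. A family is *splitting* if every infinite set is split by one of its members, and $\mathfrak s$ is the least cardinality of such a family. The cardinal $\mathfrak t$ is the least length of a $\subset^*$-decreasing transfinite sequence of infinite sets with no infinite $\subset^*$-lower bound.

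We use the following axioms, besides the continuum hypothesis CH.

- PFA: for every proper poset and any $\aleph_1$ dense subsets, some filter meets them all. We apply it only to a countably closed forcing followed by a ccc forcing.
- $\mathrm{PID}_{\omega_1}$: let $\mathcal I$ be an ideal of countable subsets of $\omega_1$ containing the finite sets. Suppose it is a P-ideal, that is, any countably many members are contained modulo finite sets in a single member. Then there is an uncountable $E\subset\omega_1$ such that either all countable subsets of $E$ are in $\mathcal I$, or no infinite subset of $E$ is in $\mathcal I$.
- $\diamondsuit$: there are sets $D_\delta\subset\delta$, $\delta<\omega_1$, such that every $D\subset\omega_1$ satisfies $D\cap\delta=D_\delta$ for stationarily many $\delta$.

**Theorem 1.2.** [1], [5], [13]

*(i) $\aleph_1\le\mathfrak t\le\mathfrak s\le2^{\aleph_0}$, and $\mathfrak t$ is regular.*

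*(ii) PFA implies $\mathfrak t=\mathfrak s=2^{\aleph_0}=\aleph_2$, and $\diamondsuit$ implies CH.*

*(iii) If ZFC is consistent, then so are $\mathrm{ZFC}+\mathrm{CH}+\mathrm{PID}_{\omega_1}$ and $\mathrm{ZFC}+\diamondsuit$.*

## 2. The sequential compactness of equi-lsc. functions

We begin with the necessary condition. Additional axioms are used in this section only where they are named.

**Proposition 2.1.** *A space with a discrete subspace of cardinality $\mathfrak s$ does not have the selection property.*

**Proof.** Let $D$ be such a subspace and $\{A_d:d\in D\}$ a splitting family. Choose open sets $G_d$ with $G_d\cap D=\{d\}$, and let $Z=\operatorname{cl}D$. For $d\ne e$ the open set $G_d\cap G_e$ misses $D$, hence misses $Z$. Let $f_n$ be $1$ on
$$(X\setminus Z)\cup\bigcup\{G_d:n\in A_d\}$$
and $0$ elsewhere.

Every $x$ has a neighborhood on which $f_n\ge f_n(x)$ for all $n$. Take $X\setminus Z$ if $x\notin Z$, take $G_d$ if $x\in Z\cap G_d$, and take $X$ otherwise. So the sequence is equi-lsc. Since $f_n(d)=1$ exactly when $n\in A_d$, no subsequence converges on $D$. $\square$

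Given an equi-lsc. sequence and rationals $a<b$, say that a *point* $x$ splits $M$ if $M\cap S^b_x$ and $M\setminus S^a_x$ are infinite. If $x$ splits $M$ and $M\subset^*M'$, then $x$ splits $M'$.

**Lemma 2.2.** *If $X$ does not have the selection property, then there are an equi-lsc. sequence and rationals $a<b$ such that*

$$\text{every infinite }M\subset\mathbb N\text{ is split by some point of }X. \tag{2.1}$$

**Proof.** Take an equi-lsc. sequence with no pointwise convergent subsequence, and list the rational pairs $a_k<b_k$. Suppose that (2.1) fails for every subsequence and every pair. Then there are infinite sets $N_0\supset N_1\supset\cdots$ such that no point splits $N_k$ for the pair $(a_k,b_k)$. Choose an infinite $N$ with $N\subset^*N_k$ for all $k$. Along $N$, no rational pair lies strictly between $\liminf f_n(x)$ and $\limsup f_n(x)$, for any $x$. So the sequence converges pointwise along $N$, a contradiction. $\square$

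Recall that a *network* is a family of sets such that every open set is a union of some of them.

**Theorem 2.3.** *Each of the following conditions implies the selection property.*

*(i) Every subspace of $X$ has a dense subset of cardinality less than $\mathfrak t$.*

*(ii) Every open cover of every subspace has a subcover of cardinality less than $\mathfrak t$.*

*(iii) $X\times X$ has no discrete subspace of cardinality $\mathfrak t$.*

*(iv) $X$ has a network that is a countable union of families of cardinality less than $\mathfrak s$.*

*In particular, hereditarily separable spaces and hereditarily Lindelöf spaces have the selection property.*

**Proof.** Assume (2.1), and let $G_x$ be the neighborhood given by (1.1) for $a<b$. For $\xi<\mathfrak t$ choose infinite sets $M_\xi$ and points $x_\xi$ splitting them. At successors put $M_{\xi+1}=M_\xi\cap S^b_{x_\xi}$, and at limits take infinite $\subset^*$-lower bounds. For $\eta<\xi$, the set $M_\xi$ shows that $S^b_{x_\eta}\not\subset S^a_{x_\xi}$. Hence $x_\xi\notin G_{x_\eta}$.

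A second recursion, with points $y_\xi$ and $M_{\xi+1}=M_\xi\setminus S^a_{y_\xi}$, gives $y_\eta\notin G_{y_\xi}$ for $\eta<\xi$. As $\mathfrak t$ is regular, the subspace $\{y_\xi\}$ violates (i) and the subspace $\{x_\xi\}$ violates (ii). The points $(x_\xi,y_\xi)$ violate (iii).

Now assume (iv). For each nonempty member $W$ of the network, put $T_W=\bigcap_{y\in W}S^a_y$. Shrinking $\mathbb N$ once for each of the countably many families and taking a lower bound, we find an infinite $M$ split by no $T_W$. Let $x$ split $M$, and choose $W$ with $x\in W\subset G_x$. Then $S^b_x\subset T_W\subset S^a_x$, so $T_W$ splits $M$, a contradiction. $\square$

**Corollary 2.4.** *A space with a $\sigma$-discrete network, in particular a metrizable space, has the selection property if and only if it has no discrete subspace of cardinality $\mathfrak s$.*

**Proof.** One point from each member of a discrete family of nonempty sets gives a discrete subspace. Apply Proposition 2.1 and Theorem 2.3(iv). $\square$

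For general spaces we need two more lemmas. The first says that a small set of points approximates, from both sides, every point splitting a suitable subsequence.

**Lemma 2.5.** *Assume (2.1), and suppose that $X$ has no discrete subspace of cardinality $\mathfrak t$. For each infinite $M$ there are an infinite $M^*\subset M$ and a set $U(M)\subset X$ of cardinality less than $\mathfrak t$ such that:*

*(i) every point of $U(M)$ splits $M$;*

*(ii) if $x$ splits $M^*$ and $r<r'$ are rationals in $[a,b]$, then there are $u,v\in U(M)$ with $S^{r'}_u\subset S^r_x$ and $S^{r'}_x\subset S^r_v$.*

**Proof.** Fix $r<r'$ and start with $M_0=M$. As long as possible, choose $u_\xi$ splitting $M_\xi$ such that
$$S^{r'}_{u_\eta}\not\subset S^r_{u_\xi}\quad\text{for all }\eta<\xi,$$
and put $M_{\xi+1}=M_\xi\setminus S^a_{u_\xi}$. At limits below $\mathfrak t$ take infinite lower bounds inside $M$.

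For $\eta<\xi$, the set $M_\xi\cap S^b_{u_\xi}$ is infinite and $M_\xi\cap S^a_{u_\eta}$ is finite. Thus we also have $S^{r'}_{u_\xi}\not\subset S^r_{u_\eta}$. By (1.2), the recursion stops at some $\xi<\mathfrak t$. Every $x$ splitting $M_\xi$ then satisfies $S^{r'}_{u_\eta}\subset S^r_x$ for some $\eta<\xi$.

For the other inclusion, choose $v_\xi$ splitting $M_\xi$ with $S^{r'}_{v_\xi}\not\subset S^r_{v_\eta}$ for all $\eta<\xi$, and put $M_{\xi+1}=M_\xi\cap S^b_{v_\xi}$. Now $M_\xi\subset^*S^b_{v_\eta}$ while $M_\xi\setminus S^a_{v_\xi}$ is infinite, so $S^{r'}_{v_\eta}\not\subset S^r_{v_\xi}$. This recursion also stops before $\mathfrak t$, and it yields the second inclusion.

Carry out these countably many recursions, two for each rational pair, each inside the set at which the preceding one stopped. Let $M^*\subset M$ be an infinite lower bound of the stopping sets, and let $U(M)$ consist of all the points chosen. Since $\mathfrak t$ is regular and uncountable, $|U(M)|<\mathfrak t$. $\square$

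Call a $\subset^*$-decreasing sequence $(M_\gamma)_{\gamma<\omega_1}$ of infinite sets *deciding* if, for every $C\subset\mathbb N$, some $M_\gamma$ is not split by $C$.

**Lemma 2.6.** *Let $(M_\gamma)$ be deciding, and let $I,J\subset\omega_1$ be uncountable. Suppose that $B_\gamma\cap M_\gamma$ is infinite for $\gamma\in I$ and that $M_\delta\setminus A_\delta$ is infinite for $\delta\in J$. Then there are uncountable $I'\subset I$ and $J'\subset J$ such that $B_\gamma\not\subset A_\delta$ for all $\gamma\in I'$ and $\delta\in J'$.*

**Proof.** Let $C$ be the set of integers belonging to $B_\gamma$ for uncountably many $\gamma\in I$. Then $B_\gamma\subset C$ for all but countably many $\gamma\in I$. So $C$ has infinite intersection with every $M_\gamma$. As the sequence is deciding, $M_\delta\subset^*C$ for all large $\delta$, and hence $C\not\subset A_\delta$ for all large $\delta\in J$. Therefore some $n\in C$ lies outside $A_\delta$ for uncountably many $\delta\in J$. Let $J'$ be the set of these $\delta$, and let $I'=\{\gamma\in I:n\in B_\gamma\}$. $\square$

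We can now prove the sequential form of [3, Theorem 2.5].

**Theorem 2.7.** *Assume either PFA or $\mathrm{CH}+\mathrm{PID}_{\omega_1}$. For every topological space $X$ the following are equivalent.*

*(i) Every equi-lsc. sequence on $X$ has a subsequence that epi-converges and converges pointwise to an lsc. function.*

*(ii) $X$ has no discrete subspace of cardinality $\mathfrak s$.*

*Here $\mathfrak s=\aleph_2$ under the first assumption and $\mathfrak s=\aleph_1$ under the second.*

**Proof.** Proposition 2.1 gives (i)$\Rightarrow$(ii). Suppose that (ii) holds and (i) fails. Take a sequence satisfying (2.1), and put $c=(a+b)/2$. Under either assumption $\mathfrak t=\mathfrak s$, so Lemma 2.5 applies. Fix $M^*$ and $U(M)$ for every infinite $M$. By (2.1), $U(M)$ is nonempty.

***The case of PFA.*** Since $|U(M)|\le\aleph_1$, we may list the pairs $(S^b_u,S^a_v)$, $u,v\in U(M)$, as $(B_i(M),A_i(M))$, $i<\omega_1$, with repetitions allowed. The sets $B_i(M)\cap M$ and $M\setminus A_i(M)$ are infinite. Lemma 2.5, used for $c<b$ and for $a<c$, gives

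$$x\text{ splits }M^*\ \Longrightarrow\ B_i(M)\subset S^c_x\subset A_i(M)\text{ for some }i. \tag{2.2}$$

Consider a sequence of infinite sets with

$$M_\delta\subset^*M_\gamma^*\quad\text{for }\gamma<\delta<\omega_1. \tag{2.3}$$

For $z=(\gamma,i)\in\omega_1\times\omega_1$, call $\gamma$ the *level* of $z$, and write $B_z=B_i(M_\gamma)$ and $A_z=A_i(M_\gamma)$. Call $z,z'$ *linked* if their levels differ and
$$B_z\cup B_{z'}\subset A_z\cap A_{z'}.$$
We shall find a sequence (2.3) and a coloring $g:\omega_1\times\omega_1\to\mathbb N$ that gives different colors to linked points.

Let $\mathbb P$ be the poset of countable partial functions from $\omega_1$ to $\mathcal P(\mathbb N)$. It is countably closed, adds no subsets of $\mathbb N$, and forces CH. In the extension, the ground model maps $M\mapsto M^*,B_i(M),A_i(M)$ are still defined for all infinite $M$. Treating one subset of $\mathbb N$ at each step, we construct there a deciding sequence satisfying (2.3). Let $\mathbb Q$ be the poset of finite partial colorings that give different colors to linked points.

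We check in the extension that $\mathbb Q$ is ccc. Let $p_\xi$, $\xi<\omega_1$, be conditions. By the $\Delta$-system lemma, we may assume that their domains have a common root, on which they agree, and pairwise disjoint remainders $\{z^1_\xi,\dots,z^k_\xi\}$. Thinning further, we may assume that the following do not depend on $\xi$:

- the colors $p_\xi(z^i_\xi)$;
- the set of pairs $(i,j)$ for which $z^i_\xi$ and $z^j_\xi$ have the same level;
- an integer $\ell$ such that each failure of $B_{z^i_\xi}\cup B_{z^j_\xi}\subset A_{z^i_\xi}\cap A_{z^j_\xi}$ has a witness below $\ell$;
- the parts below $\ell$ of $B_{z^i_\xi}$ and $A_{z^i_\xi}$, for each $i$.

We may also assume that, for each $i$, the level of $z^i_\xi$ is either a constant or a one-to-one function of $\xi$.

It suffices to find $\xi\ne\eta$ such that $z^i_\xi$ and $z^j_\eta$ are not linked whenever they have the same color. There are three kinds of such pairs $(i,j)$, where $i=j$ is allowed.

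1. The points $z^i_\xi,z^j_\xi$ have different levels. They are not linked, because $p_\xi$ is a condition. A witness below $\ell$ then shows that $z^i_\xi,z^j_\eta$ are not linked either.
2. They have the same level, and it is constant. Then $z^i_\xi,z^j_\eta$ have the same level, so they are not linked.
3. They have the same level, and it is one-to-one in $\xi$. Indexing by levels, Lemma 2.6 shrinks any two uncountable sets $I,J$ so that $B_{z^i_\xi}\not\subset A_{z^j_\eta}$ for all $\xi\in I$ and $\eta\in J$.

Shrink successively for the finitely many pairs of the third kind, and choose distinct $\xi\in I$ and $\eta\in J$. Then $p_\xi\cup p_\eta$ is a condition. Thus $\mathbb Q$ is ccc.

Any point can be added to a condition with a new color, so $\mathbb Q$ adds a total coloring. Apply PFA to $\mathbb P*\dot{\mathbb Q}$ and to the $\aleph_1$ dense sets that decide the individual sets $M_\gamma$ and the individual colors. Each instance of (2.3), and of the requirement on linked points, is forced and involves only finitely many of these values. Hence the decided values give the desired sequence and coloring in the ground model.

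Since $\mathfrak t>\aleph_1$, there is an infinite $M$ with $M\subset^*M_\gamma$ for all $\gamma$. Let $x$ split $M$. Then $x$ splits every $M_\gamma^*$. By (2.2), each level contains a point $z$ with $B_z\subset S^c_x\subset A_z$. Choosing one on each level gives $\aleph_1$ pairwise linked points. This is impossible with countably many colors.

***The case of $\mathrm{CH}+\mathrm{PID}_{\omega_1}$.*** Now each $U(M)$ is countable. Using CH, construct a deciding sequence $(M_\gamma)$ and points $x_\gamma$ such that $x_\gamma$ splits $M_\gamma^*$ and $M_{\gamma+1}\subset M_\gamma^*\cap S^b_{x_\gamma}$. Then $x_\gamma$ splits $M_\gamma$, and

$$S^b_{x_\beta}\not\subset S^a_{x_\gamma}\quad\text{for }\beta<\gamma. \tag{2.4}$$

In what follows $r,r'$ range over the rationals in $(a,b)$. Put
$$K(x,r)=\{\beta<\omega_1:S^r_x\subset S^a_{x_\beta}\}.$$
Let $\mathcal I$ consist of the countable sets $E\subset\omega_1$ for which there is a $\delta<\omega_1$ such that $E\cap K(x,r)$ is finite for all $r$ and all $x$ splitting $M_\delta$. Any larger $\delta$ is also a witness, so $\mathcal I$ is an ideal. It contains the finite sets.

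Let $\mathcal K_\delta$ be the countable family of all $K(u,r)$ with $u\in U(M_\delta)$. We claim that

$$\text{a countable set meeting each member of }\mathcal K_\delta\text{ finitely belongs to }\mathcal I. \tag{2.5}$$

Indeed, let $x$ split $M_{\delta+1}$, and let $r<r'$. Lemma 2.5 gives $u\in U(M_\delta)$ with $S^{r'}_u\subset S^r_x$. Hence $K(x,r)\subset K(u,r')$, and $\delta+1$ is a witness.

Next, $\mathcal I$ is a P-ideal. Given $E_0,E_1,\ldots\in\mathcal I$, choose a common witness $\delta$ and write $\mathcal K_\delta=\{K_0,K_1,\dots\}$. Each $E_k\cap K_j$ is finite. So the set
$$\bigcup_k\big(E_k\setminus(K_0\cup\dots\cup K_k)\big)$$
contains each $E_k$ modulo a finite set, and it belongs to $\mathcal I$ by (2.5). Let $E$ be the uncountable set given by $\mathrm{PID}_{\omega_1}$.

Suppose first that all countable subsets of $E$ are in $\mathcal I$. Choose an increasing sequence $(\gamma_\xi)_{\xi<\omega_1}$ in $E$ such that $\gamma_\xi$ is a witness for $\{\gamma_\eta:\eta<\xi\}$. Then
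$$F(\xi)=\{\eta<\xi:\gamma_\eta\in K(x_{\gamma_\xi},c)\}$$
is finite. By the pressing down lemma, there are $\eta_0<\omega_1$ and an uncountable $T\subset\omega_1\setminus\eta_0$ such that $F(\xi)\subset\eta_0$ for all $\xi\in T$. For $\eta<\xi$ in $T$ we therefore have $S^c_{x_{\gamma_\xi}}\not\subset S^a_{x_{\gamma_\eta}}$. By (2.4) the same holds with $\eta$ and $\xi$ interchanged. Now (1.2) gives an uncountable discrete subspace, contrary to (ii).

Suppose instead that no infinite subset of $E$ is in $\mathcal I$. For each $\delta$, finitely many members of $\mathcal K_\delta=\{K_0,K_1,\dots\}$ cover all but finitely many elements of $E$. Otherwise we could choose distinct $\beta_j\in E\setminus(K_0\cup\dots\cup K_j)$, and $\{\beta_j:j\in\mathbb N\}$ would be in $\mathcal I$ by (2.5).

So there are sets $B^1_\delta,\dots,B^k_\delta$, each of the form $S^r_u$ with $u\in U(M_\delta)$, such that $S^a_{x_\beta}$ contains one of them for all but finitely many $\beta\in E$. Each $B^i_\delta\cap M_\delta$ is infinite, and so is each $M_\beta\setminus S^a_{x_\beta}$. The number $k$ is the same for uncountably many $\delta$. Applying Lemma 2.6 $k$ times, we find one such $\delta$ and uncountably many $\beta\in E$ for which $S^a_{x_\beta}$ contains none of $B^1_\delta,\dots,B^k_\delta$. This contradiction completes the proof. $\square$

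**Remarks.** Equi-lower semicontinuity cannot be weakened to lower semicontinuity in Theorem 2.3(i), or in the second case of Theorem 2.7. Under CH there is an infinite, hereditarily separable, countably compact Hausdorff space without nontrivial convergent sequences [12]. Take distinct points $x_n$ in it, and let $f_n$ be $0$ at $x_n$ and $+\infty$ elsewhere. Along any subsequence, the lower epi-limit vanishes at an accumulation point, while the upper epi-limit is identically $+\infty$.

We do not know whether $\mathfrak t$ can be replaced by $\mathfrak s$ in Theorem 2.3(i)–(iii).

## 3. The case of the diamond principle

We now show that Theorem 2.7 cannot be proved in ZFC, or even from CH. The space will be a splitting family with no uncountable antichain under inclusion.

Identify $n$ with $\{0,\dots,n-1\}$. A finite family $H$ of subsets of $\mathbb N$ is *$m$-exact* if the sets $A\setminus m$, $A\in H$, are linearly ordered by inclusion. A finite subfamily of a $\subset^*$-chain is $m$-exact for all large $m$.

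A *trap* in a family $\mathcal A$ is a triple $(m,\rho,F)$ with $\rho\subset m$ and $F\subset\mathcal A$ finite. It *catches* $A$ if $A\cap m=\rho$ and $F\cup\{A\}$ is $m$-exact. A set $\mathcal T$ of traps is *dense over* $\mathcal A$ if, for every finite $H\subset\mathcal A$, every $E\in\mathcal A$, every $n$ and every $\sigma\subset n$, there is $(m,\rho,F)\in\mathcal T$ such that

$$m\ge n,\qquad\rho=\sigma\cup(E\cap[n,m)),\qquad F\cup H\text{ is }m\text{-exact}.$$

**Lemma 3.1.** *Let $\mathcal A$ be a countable $\subset^*$-chain containing $\emptyset$, and let $M$ be infinite. Let $\mathcal T_j$ be countably many sets of traps in $\mathcal A$, each dense over $\mathcal A$. Then there is $A\notin\mathcal A$ such that $\mathcal A\cup\{A\}$ is a $\subset^*$-chain, $A$ splits $M$, each $\mathcal T_j$ contains a trap catching $A$, and each $\mathcal T_j$ is dense over $\mathcal A\cup\{A\}$.*

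**Proof.** Shrink $M$ so that no member of $\mathcal A$ splits it. Let $\mathcal L$ consist of the members of $\mathcal A$ meeting $M$ finitely. Let $\mathcal R$ consist of the others, so that $M\subset^*C$ for $C\in\mathcal R$.

A *condition* is a triple $(n,\sigma,H)$, where $\sigma\subset n$ and $H\subset\mathcal A$ is finite, $n$-exact and contains $\emptyset$. Choose $E_H\in H\cap\mathcal L$ with $E_H\setminus n$ largest. Exactness gives $E_H\setminus n\subset C$ for all $C\in H\cap\mathcal R$. A condition $(m,\rho,H')$ *extends* $(n,\sigma,H)$ if

$$m\ge n,\quad H'\supset H,\quad\rho\cap n=\sigma,\quad E_H\cap[n,m)\subset\rho,$$

and $\rho\setminus n\subset C$ for all $C\in H\cap\mathcal R$. In particular, if $m\ge n$ and $F\subset\mathcal A$ is finite with $F\cup H$ $m$-exact, then

$$\big(m,\ \sigma\cup(E_H\cap[n,m)),\ F\cup H\big) \tag{3.1}$$

is an extension.

We build a sequence of successive extensions with $n\to\infty$, and let $A$ be the union of their second coordinates. For each condition $(n,\sigma,H)$ in the sequence, $A\cap n=\sigma$. Beyond $n$, the set $A$ contains the members of $H\cap\mathcal L$ and is contained in those of $H\cap\mathcal R$. Thus $H\cup\{A\}$ is $n$-exact. There are countably many requirements, and each can be met starting from any condition $(n,\sigma,H)$, as follows.

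(a) Any $B\in\mathcal A$ can be added to $H$, by (3.1) with $m$ large. This makes $\mathcal A\cup\{A\}$ a chain.

(b) Every large $l\in M$ lies outside $E_H$ and inside all members of $H\cap\mathcal R$. With $m=l+1$ and $F=\emptyset$, the extension (3.1) omits $l$. Adding $l$ to its second coordinate gives another extension. Making each choice infinitely often ensures that $A$ splits $M$. In particular $A\notin\mathcal A$.

(c) Apply the density of $\mathcal T_j$ to $H,E_H,n,\sigma$, and pass to (3.1) with the resulting $m$ and $F$. The resulting trap catches $A$.

(d) To preserve the density of $\mathcal T_j$, consider a finite $H_0\subset\mathcal A$, an integer $n_0$, a set $\sigma_0\subset n_0$, and either some $E\in\mathcal A$ or $E=A$. By (a) we may assume $H\supset H_0$ and $n\ge n_0$. If $E\in\mathcal A$, apply density to
$$H,\quad E,\quad n,\quad\sigma_0\cup(E\cap[n_0,n)).$$
If $E=A$, apply it to
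$$H,\quad E_H,\quad n,\quad\sigma_0\cup(\sigma\setminus n_0).$$
Let $(m,\rho,F)$ be the trap obtained, and pass to (3.1). In both cases $\rho=\sigma_0\cup(E\cap[n_0,m))$, and $F\cup H_0\cup\{A\}$ is $m$-exact. $\square$

**Theorem 3.2.** *Assume $\diamondsuit$. There is a first countable, zero-dimensional Hausdorff space with no uncountable discrete subspace, on which some equi-lsc. sequence of continuous $\{0,1\}$-valued functions has no epi-convergent subsequence.*

**Proof.** We construct distinct sets $A_\alpha$, $\alpha<\omega_1$, with $A_0=\emptyset$. Write $\mathcal A_\alpha=\{A_\beta:\beta<\alpha\}$ and $\mathcal A=\mathcal A_{\omega_1}$. Code a trap by replacing the members of $F$ with their indices. Let $\mathcal T|\delta$ denote the set of traps of $\mathcal T$ whose indices are all below $\delta$. By $\diamondsuit$ and the usual coding, there are sets $\mathcal T_\delta$ of traps with indices below $\delta$ such that every $\mathcal T$ satisfies $\mathcal T|\delta=\mathcal T_\delta$ for stationarily many $\delta$.

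List the infinite subsets of $\mathbb N$ as $M_\alpha$, $0<\alpha<\omega_1$. Obtain $A_\alpha$ by applying Lemma 3.1 to $\mathcal A_\alpha$, to $M_\alpha$, and to those $\mathcal T_\delta$, $0<\delta\le\alpha$, that are dense over $\mathcal A_\delta$. They are dense over $\mathcal A_\alpha$ by induction, since density passes to increasing unions. The family $\mathcal A$ is splitting.

Let $\mathcal C\subset\mathcal A$ consist of sets pairwise incomparable under inclusion. We show that $\mathcal C$ is countable. Let $\mathcal T$ be the set of traps $(m,\rho,F)$ in $\mathcal A$ that catch no member of $\mathcal C\setminus F$.

This set is dense over $\mathcal A$. Given $H,E,n,\sigma$, choose $m\ge n$ such that $H$ is $m$-exact, and put $\rho=\sigma\cup(E\cap[n,m))$. If $(m,\rho,H)$ catches no member of $\mathcal C$, take $F=H$. If it catches some $D\in\mathcal C$, take $F=\{D\}$. Then $F\cup H$ is $m$-exact. Moreover, every set caught by $(m,\rho,\{D\})$ is comparable with $D$, so this trap belongs to $\mathcal T$.

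By closing off, $\mathcal T|\delta$ is dense over $\mathcal A_\delta$ for a closed unbounded set of $\delta$. Choose such a $\delta>0$ with $\mathcal T|\delta=\mathcal T_\delta$. Each $A_\alpha$ with $\alpha\ge\delta$ is caught by a trap of $\mathcal T$ with $F\subset\mathcal A_\delta$, so it is not in $\mathcal C$. Thus $\mathcal C\subset\mathcal A_\delta$.

Give $X=\mathcal A$ the topology with basic neighborhoods
$$G_n(A)=\{B\in\mathcal A:B\supset A,\ B\cap n=A\cap n\}.$$
It refines the Cantor topology, in which the sets $G_n(A)$ are closed. So $X$ is first countable, zero-dimensional and Hausdorff. In an uncountable discrete subspace, uncountably many points $A$ would be isolated by $G_n(A)$ with the same $n$ and the same $A\cap n$. These points would be pairwise incomparable, which is impossible.

Finally, let $f_n(A)=1$ if $n\in A$ and $f_n(A)=0$ otherwise. Each $f_n$ is continuous, and $f_n\ge f_n(A)$ on $G_0(A)$ for all $n$. So the sequence is equi-lsc. Since $\mathcal A$ is splitting, no subsequence converges pointwise, and by Theorem 1.1 none epi-converges. $\square$

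**Corollary 3.3.** *If ZFC is consistent, then the statement that conditions (i) and (ii) of Theorem 2.7 are equivalent for all spaces is independent of $\mathrm{ZFC}+\mathrm{CH}$.*

**Proof.** Combine Theorems 1.2, 2.7 and 3.2. $\square$

## 4. The case of Mosco convergence

Let $X$ be a Banach space with norm topology $s$ and weak topology $w$. As in [3], $f_n$ *Mosco converges* to $f$ if $\operatorname{ls}_sf_n\le f\le\operatorname{li}_wf_n$. A $w$-equi-lsc. sequence is also $s$-equi-lsc. By Theorem 1.1, it therefore Mosco converges if and only if it converges pointwise.

**Corollary 4.1.** *If the density of $X$ is less than $\mathfrak s$, or if $(X,w)$ is hereditarily Lindelöf or hereditarily separable, then every $w$-equi-lsc. sequence on $X$ has a Mosco and pointwise convergent subsequence. Under PFA or $\mathrm{CH}+\mathrm{PID}_{\omega_1}$, this conclusion holds if and only if $X$ has no weakly discrete subset of cardinality $\mathfrak s$.*

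**Proof.** A base for the norm topology is a network for the weak topology. Apply Theorems 2.3 and 2.7. $\square$

A biorthogonal system $(e_\gamma,e_\gamma^*)_{\gamma\in\Gamma}$ is *fundamental* if the $e_\gamma$ span a dense subspace. Every weakly compactly generated space, and in particular every reflexive space, has such a system [11]. For spaces with such a system, the sequential form of [3, Theorem 3.4] can be settled in ZFC.

**Theorem 4.2.** *For a Banach space $X$ with a fundamental biorthogonal system, the following are equivalent.*

*(i) Every $w$-equi-lsc. sequence has a Mosco convergent subsequence.*

*(ii) Every $w$-equi-lsc. sequence of seminorms dominated by the norm has a Mosco convergent subsequence.*

*(iii) The density of $X$ is less than $\mathfrak s$.*

**Proof.** Only (ii)$\Rightarrow$(iii) remains to be proved. Suppose that the density is at least $\mathfrak s$. Then $|\Gamma|\ge\mathfrak s$, so there is a splitting family $\{A_\gamma:\gamma\in\Gamma\}$, with repetitions allowed. Normalize $\|e_\gamma^*\|=1$ and put
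$$f_n(x)=\sup\{|e_\gamma^*(x)|:n\in A_\gamma\},\qquad\sup\emptyset=0.$$
These are weakly lsc. seminorms dominated by the norm.

Fix $x$ and $\varepsilon>0$. The set $F=\{\gamma:|e_\gamma^*(x)|\ge\varepsilon\}$ is finite, because the system is fundamental. If $|e_\gamma^*(y-x)|<\varepsilon$ for all $\gamma\in F$, then $f_n(y)\ge f_n(x)-\varepsilon$ for all $n$. So the sequence is $w$-equi-lsc. But $f_n(e_\gamma)$ is $1$ for $n\in A_\gamma$ and $0$ otherwise, so no subsequence converges pointwise. $\square$

## 5. Sequential Mosco compactness of integral functionals

We close with a version of [3, Proposition 4.2] for finite nonnegative integrands, in which $X$ need not be reflexive or separable. Let $(\Omega,\Sigma,P)$ be a probability space with $\Sigma$ countably generated. Let $g_n:X\times\Omega\to[0,\infty)$ be measurable in the second variable, and assume:

(i) for each $x$ there is $h_x\in L^1(P)$ with $g_n(x,\cdot)\le h_x$ for all $n$;

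(ii) for each $x$ and $\varepsilon>0$ there is a weak neighborhood $W$ of $x$ such that $\int(g_n(x,\cdot)-g_n(y,\cdot))^+\,dP\le\varepsilon$ for all $y\in W$ and all $n$.

Put $I_n(x,A)=\int_Ag_n(x,\cdot)\,dP$.

**Proposition 5.1.** *Suppose that $(X,w)$ has the selection property, as in Corollary 4.1. Then there are a subsequence $I_{n_k}$ and functions $g(x,\cdot)\in L^1(P)$ such that, for every $A\in\Sigma$, $I_{n_k}(\cdot,A)$ converges pointwise and in the sense of Mosco to $x\mapsto\int_Ag(x,\cdot)\,dP$.*

**Proof.** By (ii), the sequence $I_n(\cdot,A)$ is $w$-equi-lsc. for each $A$. A diagonal argument gives a subsequence converging pointwise for every $A$ in a countable algebra that generates $\Sigma$. Every member of $\Sigma$ can be approximated in measure by members of this algebra. By (i), the convergence therefore extends to all $A\in\Sigma$.

For fixed $x$, the limit is nonnegative, finitely additive and dominated by $h_x\,dP$. Hence it is a measure with a density $g(x,\cdot)$. Mosco convergence follows from Theorem 1.1. $\square$
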